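# Counting the jumps of projective retractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projective retraction follows a tangent ray and returns to a nearest point of the feasible set. On the matrices of rank at most $r$, it is known that the resulting trajectory can be forced to jump once. This paper determines how many jumps can be forced. At a matrix of rank one, the answer is $\min\{r,2\}$. At every matrix of rank $s\ge2$, it is of order $rs$, and a number of jumps of that order can be placed at arbitrary step sizes; a generic direction, however, produces none. On tensors of any fixed order $d\ge 3$ and multilinear rank at most $(r,\dots,r)$, the answer is $2^{\Theta(r^2)}$, and the jumps survive perturbations of the point and the direction.

## 1. Introduction

A retraction turns a tangent vector to a set into a trajectory on that set, along which a line search can be performed. On manifolds, a standard retraction adds the vector to the point and projects the sum (Absil and Malick, 2012). Low-rank optimization uses the same construction on singular sets, notably the determinantal variety
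$$\mathbb R^{m\times n}_{\le r}:=\{X\in\mathbb R^{m\times n}\mid \operatorname{rank}X\le r\},\qquad 1\le r<\min\{m,n\},$$
and approximations of it on Tucker tensor varieties (Gao et al., 2023).

On closed sets, Schneider and Uschmajew (2015, Definition 2.4) ask the trajectories to be continuous, whereas Hosseini and Uschmajew (2019, §3.1.2) do not. Olikier (2024, Propositions 2 and 3) showed that the projection onto $\mathbb R^{m\times n}_{\le r}$ meets only the second definition: given a nonzero point and a positive step size, some tangent direction forces a discontinuity at that step size.

This paper asks how many discontinuities a single direction can force or, equivalently, into how many pieces the path of a line search can break. No lower bound beyond one, and no explicit upper bound, seem to be available. Two answers are given.

- **Matrices (Section 4).** At a point of rank $s$, no direction forces more than $2rs$ jumps. Conversely, at every point of rank $s\ge2$, any set of at most $(r-5)(s+1)/8$ positive step sizes consists of forced jumps for a suitable direction. At points of rank one, the maximum is exactly $\min\{r,2\}$. At every point, a generic direction forces no jump.
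- **Tensors (Section 5).** For a fixed order $d\ge3$, multilinear rank at most $(r,\dots,r)$, and dimensions at least $2r$, the maximum is $2^{\Theta(r^2)}$. The lower bound needs only four matrix slices and holds on a nonempty open subset of the tangent bundle.

Several ingredients are classical. The absence of jumps in generic matrix directions is a version, on tangent cones, of the noncrossing rule of von Neumann and Wigner (1929). The matrix upper bound uses the nonnegativity of the discriminant of a symmetric matrix; see Breiding et al. (2018) for its geometry. The matrix lower bound borrows from Brusotti (1921) the idea of smoothing the nodes of a plane curve independently. The tensor lower bound counts invariant subspaces by Schubert calculus, as do Crawley-Boevey (1996) and Derksen et al. (2007), and estimates multiplicities by comparing dimensions, in the spirit of Pak et al. (2019). Exponentially many breakpoints are known in parametric linear programming (Murty, 1980). Woodruff and Zhou (2026) study a different measure of instability, the total change of a near-best low-rank approximation along a stream of updates.

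Section 2 collects background material, Section 3 defines the number of jumps, and Section 6 concludes. In what follows, $C$ is a nonempty closed subset of a Euclidean vector space $\mathcal E$. Matrices and tensors carry the Frobenius inner product, $\|\cdot\|_2$ is the spectral norm, and singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

## 2. Elements of variational and semialgebraic geometry

### 2.1 Projective retractions

The set of points of $C$ nearest to $y\in\mathcal E$ is denoted by $P_C(y)$. The correspondence $P_C$ is outer semicontinuous and locally bounded (Rockafellar and Wets, 1998, Example 5.23(a)). Hence, $\{y\mid P_C(y)\subseteq O\}$ is open for every open set $O$. In particular, $P_C$ is continuous on the set where it is single-valued.

The tangent cone $T_C(x)$ consists of the limits of $(x_i-x)/t_i$ with $x_i\in C$ and $t_i\to0^+$. A *retraction* maps each pair $(x,v)$ with $x\in C$ and $v\in T_C(x)$ to a point $R(x,v)\in C$, in such a way that $R(x,tv)=x+tv+o(t)$ as $t\to0^+$. If $C$ is an algebraic variety, every choice $R(x,v)\in P_C(x+v)$ is a retraction, called *projective* (Olikier, 2024, Proposition 2).

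### 2.2 Low-rank varieties

Let $X\in\mathbb R^{m\times n}_{\le r}$ have rank $s$, and let the columns of $U_\perp$ and $V_\perp$ be orthonormal bases of $\ker X^\top$ and $\ker X$. By Schneider and Uschmajew (2015, Theorem 3.2),
$$T_{\mathbb R^{m\times n}_{\le r}}(X)=\{Z\mid \operatorname{rank}U_\perp^\top ZV_\perp\le r-s\}.\tag{1}$$
The points of $\mathbb R^{m\times n}_{\le r}$ nearest to a matrix are its truncated SVDs (Eckart and Young, 1936).

Given $1\le r_i\le n_i$, the *Tucker variety* $\mathcal T\subseteq\mathbb R^{n_1\times\cdots\times n_d}$ contains the tensors whose $i$th unfolding has rank at most $r_i$ for every $i$. It is the union of the subspaces $U_1\otimes\cdots\otimes U_d$ with $\dim U_i=r_i$. Let $\mathrm G(k,n)$ be the set of orthogonal projectors of rank $k$ in $\mathbb R^n$. The following facts hold for every $d\ge 2$.

- **(T1)** $P_{\mathcal T}(Y)$ consists of the tensors of largest norm among the $(P_1\otimes\cdots\otimes P_d)Y$ with $P_i\in\mathrm G(r_i,n_i)$.
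- **(T2)** If $Y$ lies in a tensor product of subspaces, then so does $P_{\mathcal T}(Y)$. Indeed, the orthogonal projection onto that product maps $\mathcal T$ into itself.

### 2.3 Quantifier elimination

Besides basic properties of semialgebraic sets, the following consequence of Basu et al. (2006, Theorem 14.16) is needed. Consider a prenex formula over $\mathbb R$ with a bounded number of free variables and a bounded number of quantifier blocks, of sizes $k_1,\dots,k_w$. If it involves $q$ polynomials of degree at most $\delta\ge2$, then it is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(q\delta)^{O(k_1\cdots k_w)}$.

## 3. The number of jumps along a tangent ray

Only the discontinuities that no tie-breaking rule can avoid are counted.

**Definition 1.** For $x\in C$ and $v\in T_C(x)$, the *number of jumps* $J_C(x,v)$ is the least number of discontinuities of a function $\gamma:[0,\infty)\to C$ such that $\gamma(t)\in P_C(x+tv)$ for all $t$. Such a function is called a *selection*.

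Selections can be chosen independently on different rays. Thus, on a variety, a single projective retraction attains this number on every ray.

Every selection is continuous at $0$. Moreover, the sets studied below are cones, so that
$$P_C(X+tZ)=t\,P_C(Z+uX),\qquad u:=1/t.\tag{2}$$
Jumps can therefore be counted along $u\mapsto Z+uX$ with $u\in(0,\infty)$.

**Lemma 2.** Let $C$ be a closed cone, $X\in C$, $Z\in T_C(X)$, and $0<u_1<\dots<u_K$. Let $O_1,\dots,O_K$ be pairwise disjoint open sets such that
$$P_C(Z+uX)\subseteq\bigcup_jO_j\ \text{ for all }u\in[u_1,u_K],\qquad P_C(Z+u_jX)\subseteq O_j\ \text{ for all }j.\tag{3}$$
Then $J_C(X',Z')\ge K-1$ for all $X'\in C$ and $Z'\in T_C(X')$ close enough to $X$ and $Z$.

*Proof.* By Section 2.1 and compactness, (3) holds for nearby pairs. A selection takes its values in $O_j$ near $u_j$, in $O_{j+1}$ near $u_{j+1}$, and in $\bigcup_iO_i$ in between. It cannot be continuous on the connected set $(u_j,u_{j+1})$. ∎

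## 4. Jumps on the determinantal variety

In this section, $C:=\mathbb R^{m\times n}_{\le r}$, $X\in C$ has rank $s\ge1$, and $Y(u):=Z+uX$. The case $X=0$ is trivial since $T_C(0)=C$.

### 4.1 Upper bounds

**Proposition 3.** For every $Z\in T_C(X)$,
$$J_C(X,Z)\le2rs.$$
More precisely, the projector onto a dominant $r$-dimensional right singular subspace of $Y(u)$ can be chosen analytic in $u$ outside at most $2rs$ points. If $\min\{m,n\}=r+1$, then $J_C(X,Z)\le s(2r-s+1)$.

*Proof.* By Rellich's theorem (Kato, 1995, §II.6), $Y(u)^\top Y(u)$ has eigenvalues $\lambda_1(u),\dots,\lambda_n(u)$ and an orthonormal basis of eigenvectors that are analytic on $\mathbb R$. Let $\mu_1,\dots,\mu_q$ be the distinct functions among the $\lambda_i$. The product $\prod_i(\lambda-\mu_i(u))$ is the monic squarefree part of the characteristic polynomial over $\mathbb R(u)$. By Gauss's lemma, it belongs to $\mathbb R[\lambda,u]$. Its discriminant
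$$\Delta(u):=\prod_{i<j}(\mu_i(u)-\mu_j(u))^2$$
is thus a nonzero, nonnegative polynomial, which has at most $\frac12\deg\Delta$ distinct real zeros. Between these zeros, the order of the $\mu_i$ is constant, and a fixed set of $r$ analytic eigenvectors spans a dominant subspace.

It remains to bound the degree. In bases given by an SVD of $X$, formula (1) gives
$$X+tZ=\begin{bmatrix}\Sigma+tZ_{11}&tZ_{12}\\tZ_{21}&tZ_{22}\end{bmatrix},\qquad\operatorname{rank}Z_{22}\le r-s,$$
with $\Sigma$ invertible. For small $t$, adding $t^2Z_{21}(\Sigma+tZ_{11})^{-1}Z_{12}$ to the last block produces a matrix of rank at most $r$. Hence, $\sigma_{r+1}(X+tZ)=O(t^2)$. Since also $\sigma_{s+1}(Y(u))\le\|Z\|_2$, it follows that $\sigma_i(Y(u))^2=O(u^{e_i})$ as $u\to\infty$, where
$$e_i:=2\ \text{ if }i\le s,\qquad e_i:=0\ \text{ if }s<i\le r,\qquad e_i:=-2\ \text{ if }i>r.$$
Number the $\mu_i$ in decreasing order for large $u$. Then $0\le\mu_i\le\sigma_i(Y)^2$ and $\Delta\le\prod_i\mu_i^{2(q-i)}$. Therefore,
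$$\tfrac12\deg\Delta\le\sum_{j=1}^{q-1}(e_1+\dots+e_j)=2\sum_{j=1}^{q-1}\min\{j,s,r+s-j\}\le2rs,$$
because the positive values of $\min\{j,s,r+s-j\}$, $j\ge1$, add up to $rs$. If $\min\{m,n\}=r+1$, transposing if necessary ensures that $q\le r+1$, and the bound becomes $2\sum_{j=1}^r\min\{j,s\}=s(2r-s+1)$. ∎

The directions that force a jump are exceptional.

**Proposition 4.** There is a semialgebraic subset of $T_C(X)$, of smaller dimension than $T_C(X)$, outside which $P_C(X+tZ)$ is a singleton for all $t\ge0$, and hence $J_C(X,Z)=0$.

*Proof.* Let $T:=T_C(X)$; by (1), $X+T=T$. For $r<k\le\min\{m,n\}$, let $M_k$ be the manifold of matrices of rank $k$, and let $S_k\subseteq M_k$ be defined by $\sigma_r=\sigma_{r+1}$. The projection is multivalued exactly on $\bigcup_kS_k$. In the parametrization of $M_k$ by the SVD, the equality removes one parameter and makes a plane rotation redundant. Thus, $S_k$ has codimension at least two in $M_k$.

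The group $G:=\mathrm{GL}(m)\times\mathrm{GL}(n)$ acts transitively on $M_k$. Consequently,
$$\{(g,Y)\in G\times(T\cap M_k)\mid gY\in S_k\}$$
has dimension at most $\dim G+\dim T-2$. Its fiber over $g$ is isomorphic to $gT\cap S_k$. By (1), $gT=T_C(gX)$ depends only on the row and column spaces of $gX$, so $gT=oT$ for a pair $o$ of orthogonal matrices. Since $oS_k=S_k$, every fiber has the dimension of $T\cap S_k$. Hence, $\dim(T\cap S_k)\le\dim T-2$.

The exceptional directions are the $(Y-X)/t$ with $Y\in T\cap\bigcup_kS_k$ and $t>0$. They form a set of dimension at most $\dim T-1$. ∎

### 4.2 Points of rank one

The lower bounds for matrices rely on the following observation.

**(B)** Let $Y(u)$ be block diagonal, of order $r+1$, and invertible at $u_*>0$. Suppose that its smallest singular value is attained in only one block just before $u_*$, and only in another block just after $u_*$. Then every selection is discontinuous at $u_*$.

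Indeed, the difference between $Y(u)$ and a nearest point is supported in the block in question, and its norm tends to $\sigma_{r+1}(Y(u_*))>0$.

**Proposition 5.** If $s=1$, then $\max_{Z\in T_C(X)}J_C(X,Z)=\min\{r,2\}$.

*Proof.* By (1), the columns of $X$ and $Z$ together span at most $r+1$ dimensions, and so do their rows. By (T2) and scaling, it can be assumed that $m=n=r+1$, $X=\operatorname{diag}(1,0,\dots,0)$, and the trailing $r\times r$ block of $Z$ is singular. Then $\det Y(u)=\det Z$. If this number is zero, the ray lies in $C$. Otherwise, the Sherman–Morrison formula gives $Y(u)^{-1}=Z^{-1}-u\,ab^\top$ for some nonzero vectors $a$ and $b$. The points nearest to $Y(u)$ are the $(I-ww^\top)Y(u)$, where the unit vector $w$ maximizes $\|Y(u)^{-1}w\|$.

Let $w_0$ maximize $\|Z^{-1}w\|$ over the unit vectors orthogonal to $b$, with value $\mu$. By the Courant–Fischer theorem,
$$\sigma_2(Y(u)^{-1})\le\mu\le\|Y(u)^{-1}\|_2.$$
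The right-hand side is convex in $u$, so it equals $\mu$ on a closed, possibly empty, interval. On that interval, $w_0$ is a maximizer. Outside it, the nearest point is unique. This gives a selection that is continuous except possibly at the two endpoints.

If $r=1$, a tie requires $Y(u)$ to be a multiple of an orthogonal matrix. Since $Y(u)_{22}=0$, this forces $Y(u)_{11}=0$, which holds for only one $u$. One jump is attained by Olikier (2024, Proposition 3).

If $r\ge2$, take
$$Z:=\operatorname{diag}\left(\begin{bmatrix}-2&1\\1&0\end{bmatrix},\tfrac12,2I_{r-2}\right).$$
The smallest singular value of the first block of $Y(u)$ is $\frac12\big(\sqrt{(u-2)^2+4}-|u-2|\big)$. It crosses $\frac12$ at $u=\frac12$ and $u=\frac72$, where (B) applies. ∎

### 4.3 Prescribing many jumps

From rank two onward, Proposition 3 is sharp up to an absolute constant at every point, even if the positions of the jumps are imposed.

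**Proposition 6.** Let $r\ge6$ and $s\ge2$. For every set $\Theta\subset(0,\infty)$ with at most $(r-5)(s+1)/8$ elements, there exists $Z\in T_C(X)$ such that every selection of $t\mapsto P_C(X+tZ)$ is discontinuous at every point of $\Theta$. If $X$ has $r$ distinct nonzero singular values, then $\Theta$ may have $(\lfloor r/2\rfloor-1)^2-1$ elements.

The proof makes the smallest singular values of two diagonal blocks cross at the required points. The next lemma provides the degrees of freedom. Given $x_1\ge\dots\ge x_k\ge0$ with $x_1>0$, define
$$D:=\operatorname{diag}(x_1,\dots,x_k,0),\qquad g(u,B):=\sigma_{k+1}(B+uD)^2,$$
$$\mathcal A:=\{(i,j,\varsigma)\mid1\le i<j\le k,\ \varsigma=\pm1,\ x_i\ne\varsigma x_j\},\qquad\nu:=k+|\mathcal A|.$$
The function $g$ is analytic wherever the singular values of $B+uD$ are simple.

**Lemma 7.** There exist $A\in\mathbb R^{(k+1)\times(k+1)}$, $\delta>0$, and a $\nu$-dimensional space $\mathcal L$ of matrices such that:

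1. the principal submatrix of $A$ indexed by the zero diagonal entries of $D$ is singular;
2. for all $u\in[0,\delta]$, $A+uD$ is invertible and has simple singular values;
3. for all $E\in\mathcal L\setminus\{0\}$, the function $\phi_E(u):=\partial_Bg(u,A)[E]$ has at most $\nu-1$ zeros in $[0,\delta]$, counted with multiplicity.

*Proof.* Define $\chi_B(\lambda,u):=\det\big(\lambda I-(B+uD)^\top(B+uD)\big)$.

*Step 1: a diagonal pencil.* Let $A_0:=\operatorname{diag}(a_1,\dots,a_k,0)$, let $\ell_i(u)$ be the $i$th diagonal entry of $A_0+uD$, and let $\pi_i:=\lambda-\ell_i^2$. Thus, $\chi_{A_0}=\pi_1\cdots\pi_{k+1}$ and $\pi_{k+1}=\lambda$.

For $\alpha=(i,j,\varsigma)\in\mathcal A$, let $u_\alpha$ solve $\ell_i=\varsigma\ell_j$, and let $z_\alpha:=(\ell_i(u_\alpha)^2,u_\alpha)$. Choose the $a_i$ such that $a_1^2,\dots,a_k^2$ are distinct and nonzero, and such that $\pi_i$ and $\pi_j$ are the only factors vanishing at $z_\alpha$. This excludes finitely many hyperplanes. Indeed, $x_i>0$, so
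$$\ell_i(u_\alpha)=\varsigma\,\frac{x_ia_j-x_ja_i}{x_i-\varsigma x_j}$$
is a nonzero linear form in $(a_i,a_j)$, while $\ell_l(u_\alpha)$ contains $a_l$ with coefficient one for every other $l\le k$. The curves $\pi_i=0$ and $\pi_j=0$ cross transversally at $z_\alpha$, since $(\ell_i^2-\ell_j^2)'=2\ell_i(x_i-\varsigma x_j)\neq0$ there.

*Step 2: a perturbation.* For any triple $\alpha=(i,j,\varsigma)$ with $i<j\le k+1$ and $\varsigma=\pm1$, let $E_\alpha$ have entry $1$ in position $(i,j)$, entry $\varsigma$ in position $(j,i)$, and zeros elsewhere. As polynomials in the variables $y_\alpha$,
$$\chi_{A_0+\sum y_\alpha E_\alpha}=\chi_{A_0}+\sum_\alpha y_\alpha^2\psi_\alpha+O(\|y\|^3),\qquad\psi_\alpha:=-2(\lambda+\varsigma\ell_i\ell_j)\prod_{l\ne i,j}\pi_l.\tag{4}$$
To see this, note that $\chi_B$ is invariant under conjugation of $B$ by diagonal sign matrices. The only monomials of degree one or two in the off-diagonal entries are therefore $B_{ij}^2$, $B_{ji}^2$, and $B_{ij}B_{ji}$. A computation of order two shows that they contribute
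$$-\big(\lambda(B_{ij}^2+B_{ji}^2)+2\ell_i\ell_jB_{ij}B_{ji}\big)\prod_{l\ne i,j}\pi_l,$$
which gives (4).

For $\alpha,\beta\in\mathcal A$, Step 1 shows that $\psi_\alpha(z_\beta)\ne0$ if and only if $\alpha=\beta$. For $\alpha_0:=(1,k+1,1)$, the polynomial $\psi_{\alpha_0}$ vanishes at every $z_\beta$. Define
$$A_\varepsilon:=A_0+\varepsilon\Big(E_{\alpha_0}+\sum_{\alpha\in\mathcal A}E_\alpha\Big).$$
Let $p$ be the number of positive $x_i$. The submatrix of $A_\varepsilon$ in statement 1 is $\operatorname{diag}(a_{p+1},\dots,a_k,0)$, which is singular. For small $\varepsilon\ne0$, the singular values of $A_\varepsilon$ are simple, and $\det A_\varepsilon=-\varepsilon^2(a_2\cdots a_k+O(\varepsilon))\ne0$.

The derivative of $B\mapsto\chi_B$ at $A_\varepsilon$ is $2\varepsilon(\psi_\alpha+O(\varepsilon))$ in the direction $E_\alpha$, $\alpha\in\mathcal A$. With respect to the $i$th diagonal entry, $i\le k$, it is $-2\ell_i\prod_{l\ne i}\pi_l+O(\varepsilon)$. The $\nu$ polynomials $\psi_\alpha$ and $\ell_i\prod_{l\ne i}\pi_l$ are linearly independent, as is seen by evaluating first at the points $z_\beta$ and then at the points $(a_i^2,0)$. Hence, the derivative has rank at least $\nu$ for small $\varepsilon\ne0$.

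*Step 3: $\chi_{A_\varepsilon}$ is irreducible in $\mathbb R[\lambda,u]$ for small $\varepsilon\ne0$.* Suppose that $\chi_{A_\varepsilon}=f_\varepsilon h_\varepsilon$ along a sequence $\varepsilon\to0$, with both factors monic and of positive degree in $\lambda$. The roots in $\lambda$ are $O((1+|u|)^2)$, uniformly in $\varepsilon$. The factors thus have bounded degrees and coefficients. Along a subsequence, they converge to products $f_0$ and $h_0$ of complementary subfamilies of the $\pi_l$. Assume that $\pi_1$ divides $f_0$.

Suppose that $\pi_j$ divides $h_0$ for some $2\le j\le k$. Then $\alpha:=(1,j,-1)\in\mathcal A$. By transversality, $f_\varepsilon$ and $h_\varepsilon$ have a common zero $z(\varepsilon)\to z_\alpha$, at which $\chi_{A_\varepsilon}$ and its gradient vanish. Since $z_\alpha$ is a nondegenerate critical point of $\chi_{A_0}$ with value zero, (4) gives $z(\varepsilon)-z_\alpha=O(\varepsilon^2)$, and then
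$$0=\chi_{A_\varepsilon}(z(\varepsilon))=\varepsilon^2\psi_\alpha(z_\alpha)+O(\varepsilon^3),$$
a contradiction.

Therefore, $h_0=\lambda$ and $h_\varepsilon=\lambda-\theta_\varepsilon(u)$ with $\theta_\varepsilon\to0$. The identity
$$\chi_B(\sigma^2,u)=\det\begin{bmatrix}\sigma I&B+uD\\(B+uD)^\top&\sigma I\end{bmatrix}$$
shows that $\chi_{A_\varepsilon}$ has degree $2p$ in $u$, with leading coefficient
$$(-1)^px_1^2\cdots x_p^2\;\lambda\prod_{p<l\le k}(\lambda-a_l^2).$$
Since $f_0$ has degree $2p$ in $u$, so does $f_\varepsilon$ for small $\varepsilon$. Hence, $\theta_\varepsilon$ is a constant and a root of this leading coefficient. As it tends to zero, it is eventually zero. This contradicts the invertibility of $A_\varepsilon$.

*Step 4: conclusion.* Fix a small $\varepsilon\ne0$ and let $A:=A_\varepsilon$. Differentiating $\chi_B(g(u,B),u)=0$ gives, for $u$ near zero,
$$\phi_E(u)=-\frac{\partial_B\chi_A[E]}{\partial_\lambda\chi_A}\big(g(u,A),u\big).$$
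The numerator has degree at most $k$ in $\lambda$. By Step 3, the minimal polynomial of $g(\cdot,A)$ over $\mathbb R(u)$ has degree $k+1$. Thus, $\phi_E\equiv0$ only if $\partial_B\chi_A[E]=0$. By Step 2, $E\mapsto\phi_E$ is injective on some space $\mathcal L$ of dimension $\nu$.

Linearly independent analytic functions have a Wronskian that is not identically zero. Replacing $A$ with $A+u_0D$ for a small $u_0$ preserves statement 1 and makes the Wronskian of a basis of $\{\phi_E\mid E\in\mathcal L\}$ nonzero at $0$. Statement 2 holds for small $\delta$. If statement 3 failed for arbitrarily small $\delta$, Rolle's theorem and the compactness of the unit sphere of $\mathcal L$ would give $E\neq0$ with $\phi_E^{(i)}(0)=0$ for all $i<\nu$, which is impossible. ∎

*Proof of Proposition 6.* Let $\sigma_1\ge\dots\ge\sigma_r\ge0$ be the $r$ largest singular values of $X$. Apply Lemma 7 with $k:=\lfloor r/2\rfloor-1$ and $x_i:=\sigma_{2i}$. Exactly $p=\min\{k,\lfloor s/2\rfloor\}\ge1$ of the $x_i$ are positive, so
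$$\nu-1\ge k-1+\binom p2+2p(k-p)\ge\frac{(k-1)(p+2)}2\ge\frac{(r-5)(s+1)}8.$$
If the $x_i$ are distinct and positive, then $\nu=k^2$. It therefore suffices to consider a set $\Theta=\{t_1,\dots,t_{\nu-1}\}$ with $\nu-1$ elements. Choose $c>0$ such that $u_j:=c/t_j\in(0,\delta)$ for all $j$.

*Step 1: two crossing blocks.* By statement 3 of Lemma 7, evaluating $\phi_E$ at $\nu$ distinct points of $[0,\delta]$ is an isomorphism from $\mathcal L$ to $\mathbb R^\nu$. Hence,
$$F:B\mapsto\big(g(u_j,B)-g(u_j,A)\big)_{j=1}^{\nu-1}$$
is a submersion at $A$, and its derivative annihilates some $E\in\mathcal L\setminus\{0\}$. The $\nu-1$ zeros $u_j$ of $\phi_E$ are necessarily simple. Take a smooth curve $B(\tau)=A+\tau E+O(\tau^2)$ in $F^{-1}(0)$. Along it,
$$\partial_ug(u_j,B(\tau))-\partial_ug(u_j,A)=\tau\phi_E'(u_j)+O(\tau^2).$$
Fix a small $\tau\ne0$ and let $B_0:=B(\tau)$. Then $F$ is a submersion at $B_0$, and every $u_j$ is a simple zero of $g(\cdot,B_0)-g(\cdot,A)$.

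*Step 2: matching the singular values of $X$.* The diagonal entries of $D$ interlace the numbers $\sigma_1,\sigma_3,\dots,\sigma_{2k+1},-\sigma_{2k+2}$. By the converse of Cauchy's interlacing theorem (Fan and Pall, 1957), these numbers are the eigenvalues of a real symmetric matrix
$$\hat D=\begin{bmatrix}D&w\\w^\top&\omega\end{bmatrix}.$$
Consequently, $X=U\operatorname{diag}(D,\hat D,\sigma_r)V^\top$, where $U$ and $V$ have $r+1$ orthonormal columns. Here and below, the last block is omitted if $r$ is even.

For $\eta\ne0$, let $\hat Y:=\operatorname{diag}(B,1/\eta)+u\hat D$. Its inverse
$$\hat Y^{-1}=\begin{bmatrix}B+uD&uw\\\eta uw^\top&1+\eta u\omega\end{bmatrix}^{-1}\operatorname{diag}(I_{k+1},\eta)$$
extends analytically to a neighborhood of each $(u,B,\eta)=(u_j,B_0,0)$, and equals $\operatorname{diag}((B+uD)^{-1},0)$ at $\eta=0$. Its largest singular value is simple there. Thus, $\hat g(u,B,\eta):=\|\hat Y^{-1}\|_2^{-2}$ is analytic near these points, and $\hat g(u,B,0)=g(u,B)$. By Step 1 and the implicit function theorem, there exist a small $\eta\ne0$ and $B$ near $B_0$ such that every $u_j$ is a simple zero of $\hat g(\cdot,B,\eta)-g(\cdot,A)$.

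*Step 3: the direction.* With $M>0$ large, define
$$Z:=c^{-1}U\operatorname{diag}(A,B,1/\eta,M)V^\top.$$
The kernel of $\operatorname{diag}(D,\hat D,\sigma_r)$ has dimension $r+1-s$. The compression of $\operatorname{diag}(A,B,1/\eta,M)$ to this kernel is block diagonal, and its first block is singular by statement 1 of Lemma 7. Its rank is therefore at most $r-s$, and $Z\in T_C(X)$ by (1). Finally, with $u=c/t$,
$$X+tZ=u^{-1}U\operatorname{diag}(A+uD,\ \hat Y,\ M+u\sigma_r)V^\top.$$
The smallest singular values of the first two blocks are positive and cross at every $u_j$, while the last block is larger. Observation (B) concludes the proof. ∎

For $r\le5$, the single jump from Olikier (2024, Proposition 3) already has the right order. Hence, $\max_ZJ_C(X,Z)$ lies between two absolute positive multiples of $rs$ whenever $2\le s\le r$.

## 5. Jumps on Tucker varieties

In this section, $d\ge3$ is fixed and $\mathcal T$ is the Tucker variety from Section 2.2.

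### 5.1 Upper bound

As for matrices, the number of jumps is bounded in terms of the ranks alone.

**Proposition 8.** There exists $c_d>0$, depending only on $d$, such that
$$J_{\mathcal T}(X,Z)\le2^{c_d(r_1^2+\dots+r_d^2)}$$
for all $X\in\mathcal T$ and $Z\in T_{\mathcal T}(X)$.

*Proof.* By the definition of a tangent vector, the matrix obtained by placing the $i$th unfoldings of $X$ and $Z$ side by side is a limit of matrices of rank at most $2r_i$. By (T2), it can thus be assumed that $n_i\le2r_i$.

The set $\mathcal K:=\prod_i\mathrm G(r_i,n_i)$ is then a compact subset of $\mathbb R^p$, with $p\le4\sum_ir_i^2$, defined by one quartic equation. For $\xi=(P_1,\dots,P_d)\in\mathcal K$, let
$$\Phi(t,\xi):=\langle X+tZ,(P_1\otimes\cdots\otimes P_d)(X+tZ)\rangle,$$
a polynomial of degree at most $d+2$. Let $\mathcal M(t)$ be the set of maximizers of $\Phi(t,\cdot)$ on $\mathcal K$. By (T1), it suffices to find a selection of $\mathcal M$ with $2^{O(p)}$ discontinuities.

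For each $t$, almost every linear form has a unique maximizer on $\mathcal M(t)$, because the support function of $\mathcal M(t)$ is differentiable almost everywhere. By Fubini's theorem, some linear form $L$ has a unique maximizer on $\mathcal M(t)$ for almost every $t$. For $i\le p$, define
$$S_i:=\{(t,\Phi(t,\xi),L(\xi),\xi_i)\mid t\ge0,\ \xi\in\mathcal K\}\subseteq\mathbb R^4,$$
where $\xi_i$ is the $i$th coordinate of $\xi$ in $\mathbb R^p$. Let $\zeta_i(t)$ be the last coordinate of the lexicographically largest point of $S_i$ with first coordinate $t$.

By Section 2.3, $S_i$ is described by $2^{O(p)}$ polynomials of degree $2^{O(p)}$. The semialgebraic function $\zeta_i$ has a finite set of discontinuities, which is defined from $S_i$ by a formula with a bounded number of variables. A second application of Section 2.3 shows that this set has $2^{O(p)}$ elements.

Outside the union of these $p$ sets, $\zeta:=(\zeta_1,\dots,\zeta_p)$ is continuous. For almost every $t$, $\zeta(t)$ is the unique maximizer of $L$ on $\mathcal M(t)$. Since the graph of $\mathcal M$ is closed, $\zeta(t)\in\mathcal M(t)$ at every point of continuity. Choosing any element of $\mathcal M(t)$ at the remaining points gives the selection. ∎

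### 5.2 Lower bound

The quadratic exponent in Proposition 8 is necessary, and Proposition 4 has no tensor analogue.

**Proposition 9.** Assume that $r_1=r_2=r\ge78$, $n_1,n_2\ge2r$, and $r_3\ge4$. There exist $X\in\mathcal T$ and $Z\in T_{\mathcal T}(X)$ such that
$$J_{\mathcal T}(X',Z')\ge2^{\lfloor r/78\rfloor^2}$$
for all $X'\in\mathcal T$ and $Z'\in T_{\mathcal T}(X')$ close enough to $X$ and $Z$.

The proof starts from two matrices with many isolated common invariant subspaces, and makes the best approximation visit these subspaces in turn. The *graph* of a matrix $W$ is the column space of $\begin{bmatrix}I\\W\end{bmatrix}$.

**Lemma 10.** Let $a$ be a positive integer, $N:=54a$, and $\kappa:=30a$. There exist $A_1,A_2\in\mathbb R^{N\times N}$ such that the number $K$ of matrices $W\in\mathbb R^{(N-\kappa)\times\kappa}$ whose graph is invariant under $A_1$ and $A_2$ satisfies $2^{a^2}<K<\infty$.

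*Proof.* *Step 1: a Schubert problem.* Let $F_1,\dots,F_{10}$ be generic subspaces of dimension $2a$ in $\mathbb C^{7a}$. Let $\mathcal H$ be the set of subspaces $H$ of dimension $5a$ such that $\dim(H\cap F_i)\ge a$ for all $i$. Each condition defines the Schubert variety of the $a\times a$ square partition $\rho$, which has codimension $a^2$ in a Grassmannian of dimension $10a^2$. By the transversality of generic translates (Kleiman, 1974), $\mathcal H$ is finite, all the intersections $H\cap F_i$ have dimension exactly $a$, and $K:=|\mathcal H|$ is the intersection number of the ten varieties.

Taking annihilators identifies this Grassmannian with that of the subspaces of dimension $2a$, and preserves the partition $\rho$. Let $V_\lambda$ be the irreducible representation of $\mathrm{GL}(2a,\mathbb C)$ with highest weight $\lambda$. Products of Schubert classes and tensor products of the $V_\lambda$ are both governed by the Littlewood–Richardson coefficients (Fulton, 1997, §§8.3 and 9.4). Hence, $K$ is the dimension of the space of $\mathrm{SL}(2a,\mathbb C)$-invariants in $V_\rho^{\otimes10}$.

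Write $V_\rho^{\otimes5}=\bigoplus_\lambda V_\lambda^{\oplus m_\lambda}$, where $\lambda$ runs over the partitions of $5a^2$ with at most $2a$ parts. Since $V_\rho$ is self-dual under $\mathrm{SL}(2a,\mathbb C)$, Schur's lemma gives $K=\sum_\lambda m_\lambda^2$. By Weyl's dimension formula and Jensen's inequality for the convex function $x\mapsto\ln(1+a/x)$,
$$\dim V_\rho=\prod_{i,j=1}^a\Big(1+\frac a{i+j-1}\Big)\ge2^{a^2}.$$
By the Cauchy identity,
$$\sum_\lambda(\dim V_\lambda)^2=\dim\operatorname{Sym}^{5a^2}(\mathbb C^{2a}\otimes\mathbb C^{2a})=\binom{9a^2-1}{5a^2}<2^{9a^2}.$$
The Cauchy–Schwarz inequality now yields
$$2^{10a^2}\le\Big(\sum_\lambda m_\lambda\dim V_\lambda\Big)^2<2^{9a^2}K,$$
so $K>2^{a^2}$.

*Step 2: two real matrices.* View $\mathcal V:=\mathbb C^{7a}\oplus F_1\oplus\dots\oplus F_{10}$ as a real vector space of dimension $N$. Let $A_1$ multiply the $j$th summand by $j+\sqrt{-1}$, and let
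$$A_2(v,f_1,\dots,f_{10}):=(f_1+\dots+f_{10},0,\dots,0).$$
By the Chinese remainder theorem, multiplication by $\sqrt{-1}$ and the projections onto the summands are real polynomials in $A_1$. The real subspaces invariant under $A_1$ and $A_2$ are therefore the direct sums $H\oplus E_1\oplus\dots\oplus E_{10}$ of complex subspaces with $E_i\subseteq H\cap F_i$.

Choose complex subspaces $H'\subseteq\mathbb C^{7a}$ and $E_i'\subseteq F_i$, of dimensions $2a$ and $a$, such that $\mathcal V':=H'\oplus\bigoplus_iE_i'$ is complementary to the $K$ subspaces $H\oplus\bigoplus_i(H\cap F_i)$ with $H\in\mathcal H$. Any invariant subspace complementary to $\mathcal V'$ has $\dim H=5a$ and $\dim E_i=a$, so it is one of these $K$ subspaces. In a real basis whose last $N-\kappa$ vectors span $\mathcal V'$, the complements of $\mathcal V'$ are exactly the graphs. ∎

*Proof of Proposition 9.* Apply Lemma 10 with $a:=\lfloor r/78\rfloor$, and denote the $K$ matrices by $W_1,\dots,W_K$. Let $\Pi_j\in\mathrm G(\kappa,N)$ project onto the graph of $W_j$. Let $\mathcal I$ be the set of all projectors in $\mathrm G(\kappa,N)$ whose range is invariant under $A_1$ and $A_2$.

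*Step 1: a linear function that selects each $\Pi_j$ in turn.* Conjugating $A_1$ and $A_2$ by $\operatorname{diag}(G_1^{-1},G_2)$ replaces each $W_j$ with $G_2W_jG_1$. It can thus be assumed that the upper left entries $w_j$ of the $W_j$ satisfy $-\frac14<w_1<\dots<w_K<\frac14$. Taking next $G_1$ and $G_2$ of the form $\operatorname{diag}(1,\delta,\dots,\delta)$ keeps the $w_j$ fixed and makes all other entries $O(\delta)$.

With $e_i$ the standard basis vectors of $\mathbb R^N$, define
$$S(u):=\operatorname{diag}(I_\kappa,0)+(u-1)(e_1e_{\kappa+1}^\top+e_{\kappa+1}e_1^\top),\qquad u_j:=1+\frac{w_j}{1-w_j^2}.$$
The $u_j$ are increasing, and $|u-1|\le\frac4{15}$ on $[u_1,u_K]$. Uniformly on this interval,
$$\lim_{\delta\to0}\langle S(u),\Pi_j\rangle=\kappa-1+\frac{1+2(u-1)w_j}{1+w_j^2}.$$
The fraction exceeds $\frac45$. With $w_j=\tan\theta_j$, it equals $\frac12+\frac12\cos2\theta_j+(u-1)\sin2\theta_j$. Since $u_i-1=\frac12\tan2\theta_i$, its value at $u=u_i$ is largest for $j=i$ only.

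If the range of $P\in\mathrm G(\kappa,N)$ is not a graph, it contains a unit vector whose first $\kappa$ entries vanish. Then $\langle S(u),P\rangle\le\kappa-1+\frac4{15}$. Therefore, for a small fixed $\delta>0$, the maximizers of $\langle S(u),\cdot\rangle$ on $\mathcal I$ belong to $\{\Pi_1,\dots,\Pi_K\}$ for all $u\in[u_1,u_K]$, and $\Pi_j$ is the only maximizer at $u_j$.

Fix pairwise disjoint open balls $\mathcal B_j\subset\mathbb R^{N\times N}$ centered at the $\Pi_j$. A family of sets indexed by $u\in[u_1,u_K]$ is said to *visit the balls* if it stays in $\bigcup_j\mathcal B_j$ and is contained in $\mathcal B_j$ at $u_j$ for every $j$.

*Step 2: three slices.* The following principle is used twice. Let $h_\varepsilon(u,\cdot)=h_0+\varepsilon h_1(u,\cdot)+o(\varepsilon)$, uniformly on a compact domain, with all functions continuous. As $\varepsilon\to0^+$ and $u\to\bar u$, every accumulation point of maximizers of $h_\varepsilon(u,\cdot)$ maximizes $h_1(\bar u,\cdot)$ on $\operatorname{argmax}h_0$. This follows by comparing the maximal value with the value at any point of $\operatorname{argmax}h_0$.

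First, by Step 1 and this principle, there exists $\eta>0$ such that the maximizers on $\mathrm G(\kappa,N)$ of
$$h(u,P):=-\sum_{l=1}^2\|(I-P)A_lP\|^2+\eta\langle S(u),P\rangle$$
visit the balls. Second, define
$$Y_0(u):=I+\frac\varepsilon2\big(\eta S(u)-A_1^\top A_1-A_2^\top A_2\big),\qquad Y_1:=\sqrt\varepsilon A_1,\qquad Y_2:=\sqrt\varepsilon A_2.$$
For $P,Q\in\mathrm G(\kappa,N)$,
$$\sum_{l=0}^2\|PY_lQ\|^2=\langle P,Q\rangle+\varepsilon h_1(u,P,Q)+O(\varepsilon^2),\tag{5}$$
where $h_1$ is a polynomial satisfying
$$h_1(u,P,P)=\eta\langle S(u),P\rangle+\sum_{l=1}^2\big(\|PA_lP\|^2-\|A_lP\|^2\big)=h(u,P).$$
The function $\langle P,Q\rangle$ is maximal exactly when $P=Q$. Thus, as $\varepsilon\to0^+$ and $u\to\bar u$, the maximizers of (5) accumulate only at pairs $(P,P)$ with $P$ maximizing $h(\bar u,\cdot)$, while $Y_0(u)\to I$. Consequently, for a small fixed $\varepsilon>0$, the matrices $PY_0(u)Q$, with $(P,Q)$ maximizing (5), visit the balls.

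*Step 3: a fourth slice that makes the direction tangent.* Let $b:=N-\kappa=24a$ and $q:=r-\kappa\ge2b$. Let $\Omega$ be the $q\times q$ matrix with ones on the antidiagonal and zeros elsewhere; its trailing $b\times b$ block is zero. With $M>0$ large, let
$$\Lambda(u):=M\Omega+u\operatorname{diag}(I_{q-b},0_b).$$
Define $X$ and $Z$ by letting $Z+uX$ be the tensor with the four slices
$$\operatorname{diag}(Y_0(u),0_q),\quad\operatorname{diag}(Y_1,0_q),\quad\operatorname{diag}(Y_2,0_q),\quad\operatorname{diag}(0_N,\Lambda(u)).$$
These slices have order $N+q=r+b\le2r$. The tensor is embedded in $\mathbb R^{n_1\times\cdots\times n_d}$ by adding zeros. By (T2), the added entries can be ignored, and only the first two rank constraints remain.

Every tensor with this block pattern whose fourth slice has rank at most $q-b$ belongs to $\mathcal T$, because $N+q-b=r$. In particular, $X\in\mathcal T$. Since the trailing block of $\Omega$ is zero, the $O(t^2)$ correction from the proof of Proposition 3 reduces the rank of the fourth slice of $X+tZ$ to $q-b$. Hence, $Z\in T_{\mathcal T}(X)$.

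By (T1), the points nearest to $Z+uX$ are given by the pairs $\tilde P,\tilde Q\in\mathrm G(r,N+q)$ that maximize
$$\Big\langle\tilde P,\ \operatorname{diag}\Big(\sum_{l=0}^2Y_l\tilde Q_{11}Y_l^\top,\ \Lambda\tilde Q_{22}\Lambda^\top\Big)\Big\rangle,\tag{6}$$
where $\tilde Q_{11}$ and $\tilde Q_{22}$ are the diagonal blocks of $\tilde Q$. The maximum is at least $\|\Lambda\|^2$, and the first block contributes at most $\sum_l\|Y_l\|^2$. At a maximizer, it follows that
$$\operatorname{tr}\big(\Lambda(I-\tilde Q_{22})\Lambda^\top\big)\le\sum_l\|Y_l\|^2.$$
The singular values of $\Lambda$ are at least $M-2$ on $[u_1,u_K]$. For large $M$, this gives $\tilde Q_{22}\succeq\frac12I$, so all $q$ eigenvalues of the second block in (6) exceed those of the first. Since $\tilde P$ projects onto a dominant eigenspace of dimension $r\ge q$, it has the form $\operatorname{diag}(P,I_q)$. By symmetry, $\tilde Q=\operatorname{diag}(Q,I_q)$. The pair $(P,Q)$ then maximizes (5).

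Let $O_j$ be the set of tensors whose first slice has its leading $N\times N$ block in $\mathcal B_j$. By Step 2, condition (3) holds. Lemma 2 gives at least $K-1\ge2^{a^2}$ jumps. ∎

When $d=3$ and $n_3=r_3=4$, the variety $\mathcal T$ is, after a permutation of the modes, a tensor-train variety with ranks $(r,r)$. The order $2^{\Theta(r^2)}$ therefore holds for that variety as well.

The exponential count disappears if a constant factor is lost in accuracy. The truncated higher-order SVD applies, in each mode, a dominant singular projector of the corresponding unfolding of the given tensor. Its error is at most $\sqrt d$ times the distance to $\mathcal T$ (Hackbusch, 2019, §10.1), so it defines a retraction. By Proposition 3, applied to the transposed unfoldings, this retraction can be chosen with at most $2(r_1^2+\dots+r_d^2)$ discontinuities on every tangent ray.

## 6. Conclusion

This paper quantifies the failure of continuity of projective retractions on low-rank varieties. On $\mathbb R^{m\times n}_{\le r}$, the largest number of jumps is $\min\{r,2\}$ at points of rank one (Proposition 5) and of order $rs$ at every point of rank $s\ge2$ (Propositions 3 and 6). A generic direction has none (Proposition 4). On Tucker varieties of fixed order at least three, with ranks $r$ and dimensions at least $2r$, the largest number is $2^{\Theta(r^2)}$, and small perturbations do not remove the jumps (Propositions 8 and 9).

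The constants in these orders of growth have not been determined. For instance, at a point of $\mathbb R^{(r+1)\times(r+1)}_{\le r}$ with $r$ distinct nonzero singular values, the results place the maximum between $(1+o(1))\,r^2/4$ and $r(r+1)$.
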